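\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\V}{\mathcal V_+}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}

\title{A Short Proof of Dual Flatness for Planning as Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Milosevic, Kataoka, Hinrichs, Doya and Scherf that the visitation measures of a resetting planning process are dually flat. It rests on two observations. Uniqueness of the stationary law makes one linear map invertible, and this gives the dimension, the correspondence with policies and the positivity of the metric together. The dual potential is a cross-entropy, hence a logarithmic barrier for the policies, and this shows that the exponential chart covers a whole vector space. No Bellman equation, Perron--Frobenius eigenvector or Lagrangian duality is needed. We also correct a statement about the normalization of log-policies, and we prove the accompanying relative smoothness bound, with a better constant, from a single Cauchy--Schwarz inequality.
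\end{abstract}

\section{Introduction}

A planning agent can be described by its policy or by the long-run frequencies of the state--action pairs it visits. Milosevic et al.~\cite{source} show that, for a controlled Markov chain with resets, the two descriptions are Legendre dual. Visitation probabilities and log-policies are the affine coordinates of a dually flat manifold whose potential is the negative conditional entropy. Their argument transfers the policy--occupancy diffeomorphism of~\cite{mm} through a Charnes--Cooper transformation. It also uses separate statements on the rank of the flow operator, the decomposition of tangent vectors and the definiteness of the Hessian, and it finds the range of the exponential chart by fixing a gauge.

We replace the diffeomorphism and the three statements by one injectivity argument, and the gauge fixing by one identity. Besides linear algebra and elementary calculus, the proof uses only the inverse function theorem. The paper makes three contributions.

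\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{A direct proof of dual flatness} (\S\ref{sec:flat}). The main result of~\cite{source} is stated in running text, in its Section~3 and Appendices~B.1--B.2. We collect it as Theorem~\ref{thm:main} and prove it for arbitrary reset rates, with the global charts, the metric, the divergence and the Pythagorean theorem.
\item \textbf{The normalization of the exponential chart} (Appendix~\ref{app:gauge}). We use the same coordinates as~\cite{source}. They record the log-policy modulo potential shaping and constants. In~\cite{source} they are also identified with the log-policy modulo state-wise constants. We prove that this identification holds exactly when actions have no effect on transitions.
\item \textbf{Variational planning as a consequence} (\S\ref{sec:planning}, Appendix~\ref{app:smooth}). The evidence bound, the soft Bellman equation and the mirror step all follow from a translation in the exponential chart. We also reprove the relative smoothness bound~\cite[Prop.~1]{source}, lowering its order from $(1-\gamma)^{-2}$ to $(1-\gamma)^{-1}$.
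\end{itemize}

\paragraph{Related work.}
The local formulas are known. Neu, Jonsson and G\'omez~\cite{njg} compute the Bregman divergence of the conditional entropy. M\"uller and Mont\'ufar~\cite{mm} identify its Hessian with the metric of Kakade~\cite{kakade}, and they use the rational correspondence between policies and discounted occupancies. The passage from Legendre-dual charts to dual connections is standard~\cite{an}. We repeat these short computations so that the proof is complete.

That every covector is the exponential coordinate of some policy has been obtained in several ways. Nagaoka~\cite{nagaoka} describes the dually flat geometry of Markov kernels, which is the case where the action is the next state, and rescales kernels by the Perron--Frobenius theorem; see also~\cite{hw}. For average-reward control, \cite{njg} solves the regularized Bellman equations by strong duality. For discounted control, Schlaginhaufen and Kamgarpour~\cite{sk23,sk24} use conjugate duality and an analysis of the regularizer at the boundary of the occupancy polytope. The quotient by potential shaping appears in their work and in~\cite{ccs}. Our identity~\eqref{eq:barrier} is a form of the familiar duality between maximum causal entropy and maximum likelihood~\cite{ziebart}. The simplification lies in reading it as a lower bound on the policy, so that no control problem has to be solved.

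Appendix~\ref{app:smooth} adapts an argument of Moulin and Neu~\cite[Lemma~A.1]{mn}, who bound the relative entropy of two occupancies by the chain rule and one step of data processing. We apply it to Hessians and keep the contribution of the restart law.

\section{The planning process and its coordinates}\label{sec:setup}

Let $\cS$ and $\cA$ be finite sets of states and actions. A transition kernel $P$, a restart law $\mu$ and a reset probability $\rho:\cS\times\cA\to[0,1]$ define
\[
P_\rho(s'\mid s,a)=(1-\rho(s,a))\,P(s'\mid s,a)+\rho(s,a)\,\mu(s').
\]
Let $\Pi_+$ be the set of policies with all $\pi(a\mid s)>0$. For $z\in\R^{\cS\times\cA}$ put $z_S(s)=\sum_a z(s,a)$ and
\[
(Kz)(s')=z_S(s')-\sum_{s,a}P_\rho(s'\mid s,a)\,z(s,a),
\qquad
(B_\pi z)(s,a)=z(s,a)-z_S(s)\,\pi(a\mid s).
\]
A probability vector $z$ is stationary for the state--action kernel $\pi(a'\mid s')P_\rho(s'\mid s,a)$ if and only if $Kz=0$ and $B_\pi z=0$, as one sees by summing the stationarity equation over $a'$. Our only hypothesis is the standing one of~\cite[\S2]{source}:\footnote{It is introduced there through the unichain property. All positive policies have the same transition graph, so a unichain process satisfies (U) whenever the set $\V$ defined below is nonempty. We do not need the further assumption $\langle\rho,\nu\rangle>0$ of~\cite{source}, so $\rho\equiv0$ is allowed.}
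\begin{equation}\tag{U}\label{eq:U}
\text{each $\pi\in\Pi_+$ has exactly one stationary law $\nu^\pi$, and $\nu^\pi>0$.}
\end{equation}

\paragraph{The visitation manifold.}
Define
\[
\V=\{\nu>0:\ K\nu=0,\ \langle\one,\nu\rangle=1\},\qquad
T=\ker K\cap\ker\one^{\!\top},\qquad
\cN=T^\perp=\operatorname{im}K^{\!\top}+\R\one .
\]
The set $\V$ is bounded, convex and open in a translate of $T$, so its tangent space at every point is $T$. We write $[f]$ for the restriction of $\langle f,\cdot\rangle$ to $T$. This identifies $T^*$ with $\R^{\cS\times\cA}/\cN$. The policy of $\nu\in\V$ is $\pi_\nu(a\mid s)=\nu(s,a)/\nu_S(s)$.

\paragraph{Potential and coordinates.}
Fix any $\nu_\circ\in\V$. The negative conditional entropy, the mixture coordinate and the exponential coordinate are
\[
\varphi(\nu)=\langle\log\pi_\nu,\nu\rangle\in[-\log|\cA|,0],\qquad
\eta(\nu)=\nu-\nu_\circ\in T,\qquad
\theta(\nu)=[\log\pi_\nu]\in T^* .
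\]
The dual potential is $\varphi^*(\xi)=\sup_{\nu\in\V}\{\langle\xi,\eta(\nu)\rangle-\varphi(\nu)\}$. In a basis $(\nu_i-\nu_0)_i$ of $T$, the components of $\theta$ are $\langle\log\pi_\nu,\nu_i-\nu_0\rangle$. These are the exponential coordinates of~\cite[App.~B.1]{source}, and the components of $\eta$ are its mixture coordinates up to a translation.

\section{Dual flatness of the visitation manifold}\label{sec:flat}

\begin{theorem}[Dual flatness~\cite{source}]\label{thm:main}
Assume \eqref{eq:U} and let $d=|\cS|(|\cA|-1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item $\V$ has dimension $d$, and $\nu\mapsto\pi_\nu$ is a real-analytic diffeomorphism onto $\Pi_+$. Its differential is $u\mapsto\dot\pi_u=B_{\pi_\nu}u/\nu_S$.
\item $\theta=\dd\varphi$. The Hessian $g$ of $\varphi$ is positive definite on $T$. It and the Bregman divergence of $\varphi$ are
\[
g_\nu(u,v)=\sum_s\nu_S(s)\sum_a\frac{\dot\pi_u(a\mid s)\,\dot\pi_v(a\mid s)}{\pi_\nu(a\mid s)},
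\quad
D_\varphi(\nu\|\nu')=\sum_s\nu_S(s)\,\KL\big(\pi_\nu(\cdot\mid s)\,\|\,\pi_{\nu'}(\cdot\mid s)\big).
\]
\item $\theta$ is a real-analytic diffeomorphism of $\V$ onto all of $T^*\cong\R^d$, and $\eta=\nabla\varphi^*(\theta)$.
\item The flat connections $\nabla^{\mathrm m}$ and $\nabla^{\mathrm e}$ with affine charts $\eta$ and $\theta$ are dual with respect to $g$, and their canonical divergence is $D_\varphi$. Let $u_{\mathrm m}$ and $u_{\mathrm e}$ be the initial velocities of the m-geodesic from $\nu$ to $\nu_1$ and the e-geodesic from $\nu$ to $\nu_2$, both parametrized by $[0,1]$. Then
\begin{equation}\label{eq:pyth}
D_\varphi(\nu_1\|\nu)+D_\varphi(\nu\|\nu_2)-D_\varphi(\nu_1\|\nu_2)=g_\nu(u_{\mathrm e},u_{\mathrm m}).
\end{equation}
\end{enumerate}
\end{theorem}

The next four paragraphs prove the four parts in order.

\paragraph{Visitations and policies.}
Let $\pi\in\Pi_+$. If $u\in T$ and $B_\pi u=0$, then $\nu^\pi+\varepsilon u$ is a stationary law of $\pi$ for small $\varepsilon$, so $u=0$ by \eqref{eq:U}. Thus $B_\pi$ injects $T$ into the $d$-dimensional space $W=\{w:w_S=0\}$. The rows of $K$ sum to zero, so $T$ is cut out by $|\cS|$ linear equations and $\dim T\ge d$. Therefore
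\begin{equation}\label{eq:iso}
B_\pi|_T:T\to W\quad\text{is an isomorphism.}
\end{equation}
By \eqref{eq:U}, the maps $\nu\mapsto\pi_\nu$ and $\pi\mapsto\nu^\pi$ are mutually inverse. Since $\nu_\circ-\nu^\pi\in T$ and $B_\pi\nu^\pi=0$, we have $\nu^\pi=\nu_\circ-(B_\pi|_T)^{-1}B_\pi\nu_\circ$. So both maps are rational with no poles on their domains. The formula for $\dot\pi_u$ is the quotient rule. This proves (a).

\paragraph{Metric and divergence.}
The partial derivatives of $\varphi=\sum\nu\log\nu-\sum\nu_S\log\nu_S$ are $\log\pi_\nu$, so $\theta=\dd\varphi$. Differentiating again gives
\begin{equation}\label{eq:metric}
g_\nu(u,v)=\langle\dd\theta(u),v\rangle
=\sum_{s,a}\frac{uv}{\nu}-\sum_s\frac{u_Sv_S}{\nu_S}
=\sum_{s,a}\frac{(B_{\pi_\nu}u)(B_{\pi_\nu}v)}{\nu},
\end{equation}
where the last equality follows by expanding the product. This is the stated metric, and it is positive definite by \eqref{eq:iso}. Substituting $\varphi(\nu)=\langle\log\pi_\nu,\nu\rangle$ in the definition of the Bregman divergence gives
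\begin{equation}\label{eq:div}
D_\varphi(\nu\|\nu')=\varphi(\nu)-\varphi(\nu')-\langle\log\pi_{\nu'},\nu-\nu'\rangle
=\langle\log\pi_\nu-\log\pi_{\nu'},\nu\rangle .
\end{equation}
This proves (b).

\paragraph{The exponential chart.}
Since $\dd\theta=g$ is positive definite, $\theta$ is a local analytic diffeomorphism and its image is open. It is injective because $t\mapsto\langle\theta(\nu+tu),u\rangle$ increases strictly along any segment in $\V$. To see that the image is closed, note that the definitions give
\begin{equation}\label{eq:barrier}
\boxed{\ \langle\theta(\nu),\eta(\nu)\rangle-\varphi(\nu)=\sum_{s,a}\nu_\circ(s,a)\,\log\frac1{\pi_\nu(a\mid s)}\ }.
\end{equation}
Suppose $\theta(\nu_n)\to\xi$. As $\eta$ and $\varphi$ are bounded, the left side stays below some $M$ along the sequence. Every term on the right is nonnegative, so $\pi_{\nu_n}(a\mid s)\ge e^{-M/\nu_\circ(s,a)}$. A subsequence of these policies therefore converges to some $\pi\in\Pi_+$, and $\xi=[\log\pi]=\theta(\nu^\pi)$. The image is nonempty, open and closed, so it is $T^*$.

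The concave function $\langle\theta(\nu),\eta(\cdot)\rangle-\varphi(\cdot)$ has a critical point at $\nu$, so \eqref{eq:barrier} equals $\varphi^*(\theta(\nu))$. Because $\dd\varphi=\langle\theta,\dd\eta\rangle$, the differential of the left side of \eqref{eq:barrier} is $\langle\dd\theta,\eta\rangle$. Hence $\nabla\varphi^*(\theta)=\eta$, which proves (c).

\paragraph{Dual connections and Pythagoras.}
For vector fields $X,Y,Z$, the two connections are given by $(\nabla^{\mathrm m}_XY)\eta=X(Y\eta)$ and $(\nabla^{\mathrm e}_XZ)\theta=X(Z\theta)$. Each is ordinary differentiation in a global chart, so it is flat and torsion-free, and its geodesics are the straight lines of that chart. By \eqref{eq:metric} we have $g(Y,Z)=\langle Z\theta,Y\eta\rangle$, and the product rule gives the duality relation
\[
X\,g(Y,Z)=g(\nabla^{\mathrm m}_XY,Z)+g(Y,\nabla^{\mathrm e}_XZ).
\]
The canonical divergence is by definition $\varphi(\nu)+\varphi^*(\theta(\nu'))-\langle\theta(\nu'),\eta(\nu)\rangle$, which equals \eqref{eq:div} by \eqref{eq:barrier}. Finally, \eqref{eq:div} turns the left side of \eqref{eq:pyth} into $\langle\theta(\nu_2)-\theta(\nu),\nu_1-\nu\rangle$. This is $\langle\dd\theta(u_{\mathrm e}),u_{\mathrm m}\rangle=g_\nu(u_{\mathrm e},u_{\mathrm m})$, which proves (d) and the theorem.\qed

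\section{Variational planning in the exponential chart}\label{sec:planning}

Because $\theta$ is a bijection onto a vector space, any point of $\V$ can be translated by any reward. We recover the basic identities of variational planning from this fact.

\subsection{Linear free energies}

Fix a reward $r$, a temperature $\beta>0$ and a reference $\nu^{\mathrm{ref}}\in\V$ with policy $\pi_{\mathrm{ref}}$. By Theorem~\ref{thm:main}(c), exactly one $\nu^\star\in\V$ satisfies $\theta(\nu^\star)=\theta(\nu^{\mathrm{ref}})+[r]/\beta$. By the definition of $\cN$, there are $V\in\R^{\cS}$ and $c\in\R$ with
\begin{equation}\label{eq:tilt}
\log\pi_{\nu^\star}-\log\pi_{\mathrm{ref}}=\beta^{-1}(r-K^{\!\top}V)-c\one .
\end{equation}
Pairing \eqref{eq:tilt} with any $\nu\in\V$ and using \eqref{eq:div} gives
\[
\beta^{-1}\langle r,\nu\rangle-D_\varphi(\nu\|\nu^{\mathrm{ref}})=c-D_\varphi(\nu\|\nu^\star).
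\]
So $\nu^\star$ is the unique maximizer of the left side, the maximum is $c$, and the gap at $\nu$ is $D_\varphi(\nu\|\nu^\star)$. This is the stationary evidence bound of~\cite[\S4.1]{source}. Exponentiating \eqref{eq:tilt} and using $\sum_a\pi_{\nu^\star}(a\mid s)=1$ gives the soft Bellman equation
\[
V(s)+\beta c=\beta\log\sum_a\pi_{\mathrm{ref}}(a\mid s)\exp\Big(\beta^{-1}\Big[r(s,a)+\sum_{s'}P_\rho(s'\mid s,a)V(s')\Big]\Big),
\]
whose solvability thus follows from the geometry.

\subsection{Nonlinear free energies}

Let $f$ be differentiable on $\V$ and let $\alpha>0$. Take $[r]=-\dd f(\nu_k)$, $\beta=1/\alpha$ and $\nu^{\mathrm{ref}}=\nu_k$ above. Then the mirror step
\[
\nu_{k+1}=\arg\min_{\nu\in\V}\ \langle\dd f(\nu_k),\nu-\nu_k\rangle+\alpha^{-1}D_\varphi(\nu\|\nu_k)
\]
exists, is unique, and satisfies $\theta(\nu_{k+1})=\theta(\nu_k)-\alpha\,\dd f(\nu_k)$. By \eqref{eq:metric}, $\dd\theta(\operatorname{grad}_gf)=\dd f$. For every step size, the mirror step is therefore the natural-gradient step taken in the exponential chart. This is the equivalence of Raskutti and Mukherjee~\cite{rm} in the present setting. Appendix~\ref{app:smooth} gives the curvature bound needed to choose $\alpha$ when the objective contains the state entropy.

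\section{Conclusion}

Dual flatness of the visitation manifold follows from the isomorphism \eqref{eq:iso} and the identity \eqref{eq:barrier}. The first restates uniqueness of the stationary law, and the second keeps policies with bounded exponential coordinates away from the boundary. The form of $P_\rho$ played no part, so the proof applies to every finite controlled chain satisfying \eqref{eq:U}. Resetting enters only in the quantitative bound of Appendix~\ref{app:smooth}. The conjecture of~\cite{source} on continuous spaces is not addressed here.

\appendix

\section{Details on the exponential chart}\label{app:gauge}

Fix an action $a^\circ_s$ in each state. By Theorem~\ref{thm:main}(a), the logits $\log\pi_\nu(a\mid s)-\log\pi_\nu(a^\circ_s\mid s)$, $a\ne a_s^\circ$, form a global chart onto $\R^d$. In~\cite[App.~B.1]{source} they are identified with $\theta$, on the ground that a difference of two visitations has zero state marginals. Such a difference has zero total mass, but its state marginals need not vanish. The next proposition says when the identification is valid. Since $g$ and $\nabla^{\mathrm m}$ determine their dual connection uniquely, no other choice of $\nabla^{\mathrm e}$ can extend it.

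\begin{proposition}[State-wise normalization]\label{prop:gauge}
Assume \eqref{eq:U} and $|\cA|\ge2$. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item For each $s$, the law $P_\rho(\cdot\mid s,a)$ does not depend on $a$.
\item $\cN$ is the space of functions of $s$ alone.
\item The logits are affine coordinates for $\nabla^{\mathrm e}$.
\item For all $\pi_0,\pi_1\in\Pi_+$, the curve $\pi_t\propto\pi_0^{1-t}\pi_1^t$, normalized in each state, is an e-geodesic.
\end{enumerate}
\end{proposition}

\begin{proof}
Both spaces in (ii) have dimension $|\cS|$, because $\dim T=d$. So either inclusion implies equality. Condition (i) says that $(K^{\!\top}\lambda)(s,a)=\lambda(s)-\sum_{s'}P_\rho(s'\mid s,a)\lambda(s')$ is a function of $s$ alone for every $\lambda$. It is therefore equivalent to (ii). Under (ii) the logits are linear coordinates on $\R^{\cS\times\cA}/\cN$, which gives (iii). The curves in (iv) are straight lines in the logits, so (iii) gives (iv).

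Assume (iv), and take $\pi_0\ne\pi_1$ that differ only at a given state $s$. Then $\cN$ contains
\[
\tfrac12\log\pi_0+\tfrac12\log\pi_1-\log\pi_{1/2}
=\one_s\cdot\log\sum_a\sqrt{\pi_0(a\mid s)\,\pi_1(a\mid s)},
\]
where $\one_s$ is the indicator of $\{s\}\times\cA$. The sum is less than $1$, so $\one_s\in\cN$. As $s$ was arbitrary, (ii) follows.
\end{proof}

In general, the e-geodesic from $\pi_0$ to $\pi_1$ consists of the policies with $\log\pi_t\in(1-t)\log\pi_0+t\log\pi_1+\cN$. By Theorem~\ref{thm:main}(c) there is exactly one such policy for every $t\in\R$. This is the sense in which e-geodesics are log-linear, and it matches the formula for Markov kernels in~\cite[Cor.~2]{nagaoka}.

\paragraph{A two-state example.}
Let $\cS=\cA=\{0,1\}$ and $P(s'\mid s,a)=\one[s'=a]$. Let $\mu$ be uniform and $\rho\equiv1-\gamma$ with $0<\gamma<1$. List the pairs $(s,a)$ in the order $00,01,10,11$. Then $T$ has the basis $(1,-1,-1,1)$ and $(0,\gamma,1,-1-\gamma)$, and the second vector has state marginal $(\gamma,-\gamma)\neq0$. Keep $\pi(\cdot\mid1)$ uniform and set $\pi(0\mid0)/\pi(1\mid0)=e^t$, which is a straight line in the logits. The components of $\theta$ are
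\[
\Big(t,\ \gamma\log\frac{2}{1+e^t}\Big),
\]
so this curve is not an e-geodesic under any parametrization.

\section{Relative smoothness of the state entropy}\label{app:smooth}

Assume \eqref{eq:U}, and let $\rho\equiv1-\gamma$ with $0<\gamma<1$. Consider $F(\nu)=\langle r,\nu\rangle+\tau H(\nu_S)$, where $H$ is the Shannon entropy and $\tau\ge0$. (For $\gamma=0$ the state marginal is constant and $F$ is affine.) Put
\[
(P_*z)(s')=\sum_{s,a}P(s'\mid s,a)\,z(s,a),\qquad
C=\sup_{\nu\in\V}\|P_*\nu/\mu\|_\infty\le1/\mu_{\min},
\]
with $C=\infty$ and $1/C=0$ if $\mu$ vanishes somewhere. The constant obtained in~\cite[Prop.~1]{source} is $\tau\gamma^2C/(1-\gamma)^2$. Its proof uses the resolvent of the state chain, two contractions and a change of reference measure. One contraction suffices.

\begin{proposition}[Relative smoothness]\label{prop:smooth}
For every $\nu\in\V$ we have $-\nabla^2F(\nu)\preceq L\,g_\nu$ on $T$, where
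\[
\boxed{\,L=\frac{\tau\gamma^2}{(1-\gamma)(\gamma+1/C)}\,}\ \le\ \frac{\tau}{1-\gamma}\,\min\{\gamma,\ \gamma^2C\}.
\]
\end{proposition}

\begin{proof}
Let $u\in T$ and $I=\sum_su_S^2/\nu_S$, so that $-\nabla^2F(\nu)(u,u)=\tau I$. Put $b=\gamma+(1-\gamma)/C$. The flow equations give $u_S=\gamma P_*u$ and $\nu_S=\gamma P_*\nu+(1-\gamma)\mu\ge b\,P_*\nu$. By Cauchy--Schwarz, in each state,
\[
b\,u_S^2\le b\,\gamma^2\,(P_*\nu)\,P_*(u^2/\nu)\le\gamma^2\,\nu_S\,P_*(u^2/\nu).
\]
Divide by $\nu_S$ and sum over states. Since $P_*$ preserves total mass, \eqref{eq:metric} gives
\[
b\,I\le\gamma^2\sum_{s,a}u^2/\nu=\gamma^2\big(I+g_\nu(u,u)\big).
\]
The claim follows because $b-\gamma^2=(1-\gamma)(\gamma+1/C)$.
\end{proof}

The weaker constant $\tau\gamma/(1-\gamma)$ is the one that follows from the argument of~\cite{mn}. The term $1/C$ is what makes $L$ at most the constant of~\cite{source} for all $\gamma$ and $C$.

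The order $(1-\gamma)^{-1}$ cannot be improved. In the two-state example, let the policy choose $a=s$ with probability $(1+\gamma)/2$, so that $\nu_S$ is uniform. Take $u(s,a)=(-1)^a\nu(s,a)$. Then $u_S(s)=\gamma(-1)^s/2=\gamma(P_*u)(s)$, so $u\in T$, with $I=\gamma^2$ and $g_\nu(u,u)=1-\gamma^2$.

Finally, \cite[Cor.~1]{source} rules out the reverse inequality when two actions share a transition law. A dimension count removes that condition.

\begin{corollary}[No relative strong convexity]
If $|\cA|\ge2$, there are no $\nu\in\V$ and $m>0$ with $-\nabla^2F(\nu)\succeq m\,g_\nu$ on $T$.
\end{corollary}

\begin{proof}
The map $u\mapsto u_S$ sends $T$, of dimension $d\ge|\cS|$, into the zero-sum vectors of $\R^{\cS}$, of dimension $|\cS|-1$. A nonzero $u$ in its kernel has $\nabla^2F(\nu)(u,u)=0$ and $g_\nu(u,u)>0$.
\end{proof}

\end{document}
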